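\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\vref}{v_{\mathrm{ref}}}

\title{\LARGE \bf A Short Stability Proof and a Corrected Load Bound\\ for Ad Hoc DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ad hoc dc microgrid is wired together by its users, so its stability must be certified before its topology is known. Belk, Inam, Perreault, and Turitsyn gave three design constraints for this purpose. They concern connected networks of $RL$ lines, constant power loads with input capacitors, and droop sources under local integral control. The constraints leave the integral gain unrestricted, and a two-bus example shows that the theorem is false in that generality. It becomes true when the line resistance in one constraint is multiplied by $1+\epsilon$, where $\epsilon$ is the ratio of the longest line time constant to the shortest integrator time constant. We give a short proof that the corrected constraints guarantee a feasible, locally exponentially stable equilibrium. The proof uses the power balance of one eigenvector, the Cauchy--Schwarz inequality, and Brouwer's theorem. It needs no Lyapunov function, homotopy, or load-flow theorem. If the minimum voltage exceeds half the nominal voltage and the feasibility constraint is tight, the correction cannot be reduced.
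\end{abstract}

\section{Introduction}

A community far from a utility grid can obtain electricity by connecting mass-produced sources and loads as its needs grow. No engineer sees the resulting network, so the ratings of the units must by themselves ensure that:
\begin{enumerate}
\item an equilibrium exists,
\item its load voltages are at least a prescribed $v_{\min}$, and
\item it is stable, despite the negative incremental resistance of the loads.
\end{enumerate}
The main theorem of Belk, Inam, Perreault, and Turitsyn \cite{belk} asserts that these properties hold for every connected topology whenever
\begin{align}
p_\Sigma &\le \frac{v_{\min}(\vref-v_{\min})}{R_\Sigma}, \tag{F}\label{F}\\
p_\Sigma &\le \frac{v_{\min}^2}{R_\Sigma+r}, \tag{S$_0$}\label{S0}\\
p_k &< \frac{C_k v_{\min}^2}{\tau}\quad\text{at every load } k. \tag{C}\label{C}
\end{align}
These are Eqs.\ (24), (29), and (32) of \cite{belk}, where they are also called necessary. Here $\vref$ is the nominal voltage, and $p_k$ and $C_k$ are the power and capacitance of load $k$. The constants $p_\Sigma$, $R_\Sigma$, and $\tau$ bound the total load, the total line resistance, and the line time constants. Finally, $r$ is the droop resistance of a source. We take the smallest one, which makes \eqref{S0} least restrictive.

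The argument in \cite{belk} extends a linear analysis for a single line time constant \cite{inam}. It constructs two Brayton--Moser potentials and a primal-dual Lyapunov function, estimates a Hessian on an enlarged graph, and takes existence from \cite{bolognani}. A potential of the same kind gives transient guarantees for ideal voltage sources in \cite{transient}. A second approach, which allows more general loads, combines a frequency-dependent rotation of the admittances with a homotopy to a stable system. It is carried out in \cite{generic} for ideal sources, with a capacitance bound stricter than \eqref{C}, and in \cite{chevalier}, where stability at zero frequency is assumed.

In this paper we give a direct proof, and in doing so correct the statement. \emph{The theorem of \cite{belk} is false as stated} when the integral control of the sources is fast (Section~\ref{sec:example}). We prove it with \eqref{F} and \eqref{C} unchanged and with \eqref{S0} replaced by
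\begin{equation}
p_\Sigma \le \frac{v_{\min}^2}{(1+\epsilon)R_\Sigma+r},
\qquad \epsilon=\frac{\tau}{C_u r}, \tag{S}\label{S}
\end{equation}
where $C_ur$ is the shortest integrator time constant (Theorem~\ref{thm:main}). When $v_{\min}>\vref/2$ and \eqref{F} is tight, no weaker bound can replace \eqref{S} (Theorem~\ref{thm:sharp}). The original constraints do suffice for slow enough integrators, unless \eqref{F} and \eqref{S0} are both equalities (Corollary~\ref{cor}).

The tools are borrowed. The power balance is Tellegen's theorem \cite{tellegen}, whose use in locating natural frequencies is classical \cite{desoer}. The path inequality and the two-bus worst case appear in \cite{belk,transient}, and the fixed-point form of the load flow appears in \cite{bolognani}. The idea that capacitors control high frequencies while lines control low ones is explicit in \cite{generic}. Our contribution is the estimate of Section~\ref{sec:bounds}, which handles the whole closed right half-plane at once and includes the integrators.

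\section{Models and Notation}\label{sec:models}

In this section we recall the model of \cite{belk}.

\subsection{Network Structure}

The network is a connected graph with lines $\mathcal E$ and buses $\mathcal V$. The buses are divided into loads $\mathcal V_l$ and a nonempty set of sources $\mathcal V_s$. We orient the lines arbitrarily and write $\nabla$ for the incidence matrix. For bus voltages $v$ and line currents $i$, the drop along line $\alpha$ is $(\nabla v)_\alpha$, and the current sent into the network by bus $k$ is $(\nabla^\top i)_k$.

\subsection{Lines, Loads, and Sources}

The dynamics are
\begin{subequations}\label{eq:model}
\begin{align}
L_\alpha \dot i_\alpha &= -R_\alpha i_\alpha+(\nabla v)_\alpha, && \alpha\in\mathcal E,\\
C_k\dot v_k &= -p_k/v_k-(\nabla^\top i)_k, && k\in\mathcal V_l,\\
C_k\dot v_k &= (u_k-v_k)/r_k-(\nabla^\top i)_k, && k\in\mathcal V_s,\label{eq:source}\\
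C_u\dot u_k &= (\vref-v_k)/r_k, && k\in\mathcal V_s.
\end{align}
\end{subequations}
All parameters are positive, except that a load power or a source capacitance may be zero. Zero source capacitance is the limiting model used in \cite{belk}. In that case \eqref{eq:source} eliminates $v_k$, and the system is still a smooth differential equation for positive load voltages.

We write $R=\mathrm{diag}[R_\alpha]$ and $\tau_\alpha=L_\alpha/R_\alpha$. Throughout, $\tau\ge\max_\alpha\tau_\alpha$, $r=\min_k r_k$, and $\epsilon=\tau/(C_ur)$.

\subsection{Equilibria}

The equilibria correspond to the solutions of
\begin{equation}\label{eq:flow}
\begin{aligned}
v_k^*&=\vref, && k\in\mathcal V_s,\\
(\nabla^\top R^{-1}\nabla v^*)_k&=-p_k/v_k^*, && k\in\mathcal V_l,
\end{aligned}
\end{equation}
with $i^*=R^{-1}\nabla v^*$ and $u_k^*=\vref+r_k(\nabla^\top i^*)_k$. An equilibrium is \emph{feasible} if $v_k^*\ge v_{\min}$ at every load, where $v_{\min}>0$.

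We quote two textbook facts. By Brouwer's theorem, a continuous map of a closed cube into itself has a fixed point. By Lyapunov's indirect method \cite{khalil}, an equilibrium is locally exponentially stable if all eigenvalues of its Jacobian have negative real part, and unstable if one has positive real part.

\section{Dynamics and Stability}\label{sec:dynamics}

In this section we fix an equilibrium, put $g_k=p_k/(v_k^*)^2$, and assume that
\begin{equation}\label{eq:cap}
C_k>\tau g_k,\qquad k\in\mathcal V_l.
\end{equation}
We suppose that the Jacobian has an eigenvalue $s=\sigma+j\omega$ with $\sigma\ge0$, and derive one inequality for its eigenvector. In Section~\ref{sec:design} the design constraints will contradict that inequality.

\subsection{Power Balance of a Mode}

Let $(i,v,u)\ne0$ now denote the complex eigenvector. Linearizing \eqref{eq:model} gives
\begin{subequations}\label{eq:mode}
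\begin{align}
(R_\alpha+sL_\alpha)i_\alpha&=(\nabla v)_\alpha, && \alpha\in\mathcal E,\label{eq:a}\\
(sC_k-g_k)v_k&=-(\nabla^\top i)_k, && k\in\mathcal V_l,\label{eq:b}\\
sC_kv_k+(v_k-u_k)/r_k&=-(\nabla^\top i)_k, && k\in\mathcal V_s,\label{eq:c}\\
sC_uu_k&=-v_k/r_k, && k\in\mathcal V_s.\label{eq:d}
\end{align}
\end{subequations}
First, $i\neq0$. Otherwise \eqref{eq:c} and \eqref{eq:d} give
\[
(1+sC_ur_k+s^2C_uC_kr_k^2)\,v_k=0
\]
at each source, and the factor has no zero with $\sigma\ge0$. Then $v_k=u_k=0$ at the sources. Since $v$ is constant by \eqref{eq:a}, the eigenvector would vanish.

Define three powers (left) and three stored energies (right):
\begin{align*}
D&=\sum_{\mathcal E}R_\alpha|i_\alpha|^2, & M&=\sum_{\mathcal E}L_\alpha|i_\alpha|^2,\\
S&=\sum_{\mathcal V_s}|v_k|^2/r_k, & U&=\sum_{\mathcal V_s}C_u|u_k|^2,\\
W&=\sum_{\mathcal V_l}g_k|v_k|^2, & E&=\sum_{\mathcal V}C_k|v_k|^2.
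\end{align*}
Multiply \eqref{eq:b} and \eqref{eq:c} by $\bar v_k$ and sum over the buses. By \eqref{eq:a}, $\sum_k\bar v_k(\nabla^\top i)_k=D+\bar sM$. By \eqref{eq:d}, $-\bar v_ku_k/r_k=\bar sC_u|u_k|^2$. Hence
\[
W=D+S+sE+\bar s(M+U),
\]
whose real and imaginary parts are
\begin{align}
W-S&=D+\sigma(M+U+E),\label{eq:re}\\
0&=\omega(E-M-U).\label{eq:im}
\end{align}
In particular, $W\ge W-S\ge D>0$.

\subsection{Frequency and Voltage Drops of a Mode}\label{sec:bounds}

By \eqref{eq:cap}, \eqref{eq:re}, and $\tau D\ge M$,
\begin{equation}\label{eq:E}
E>\tau W\ge(1+\sigma\tau)M+\tau S.
\end{equation}
This bounds the frequency. If $\omega\ne0$, then \eqref{eq:im} and \eqref{eq:E} give $U=E-M>\tau S$. Also $|s|^2U\le S/(C_ur)$ by \eqref{eq:d}. Thus $\omega^2\tau^2U\le\epsilon\tau S<\epsilon U$, and
\begin{equation}\label{eq:freq}
\omega^2\tau^2<\epsilon,
\end{equation}
which holds trivially if $\omega=0$.

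It also bounds the voltage drops. For any vector $x$ on the buses, put $N(x)=\sum_\alpha|(\nabla x)_\alpha|^2/R_\alpha$. Then
\begin{align}
N(v)&=\sum_\alpha R_\alpha\big[(1+\sigma\tau_\alpha)^2+\omega^2\tau_\alpha^2\big]|i_\alpha|^2\nonumber\\
&\le D+\sigma M+\sigma(1+\sigma\tau)M+\omega^2\tau^2D\nonumber\\
&<D+\sigma M+\sigma E+\epsilon D\nonumber\\
&\le(1+\epsilon)(W-S).\label{eq:key}
\end{align}
The four lines use, in order, \eqref{eq:a}, the bound $\tau_\alpha\le\tau$, the inequalities \eqref{eq:E} and \eqref{eq:freq}, and \eqref{eq:re}.

\section{Design Constraints}\label{sec:design}

We now fix positive design data $\vref$, $v_{\min}$, $p_\Sigma$, $R_\Sigma$, $\tau$, $r$, and $C_u$. A network of the form \eqref{eq:model} is \emph{admissible} if:
\begin{enumerate}
\item it is connected and has at least one source,
\item its smallest droop resistance is $r$, and all $\tau_\alpha\le\tau$,
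\item $\sum_k p_k\le p_\Sigma$ and $\sum_\alpha R_\alpha\le R_\Sigma$.
\end{enumerate}
One fact about the topology is needed. Any two buses $k,\kappa$ are joined by a simple path, and the Cauchy--Schwarz inequality along that path gives
\begin{equation}\label{eq:path}
|x_k-x_\kappa|^2\le R_\Sigma N(x).
\end{equation}

\subsection{Existence and Feasibility of the Equilibrium}

Suppose that a real vector $y$ vanishes at the sources and satisfies $(\nabla^\top R^{-1}\nabla y)_k=q_k$ at the loads. Then $N(y)=\sum_k y_kq_k\le\|y\|_\infty\|q\|_1$, so \eqref{eq:path} gives
\begin{equation}\label{eq:Z}
\|y\|_\infty\le R_\Sigma\|q\|_1.
\end{equation}
In particular, this square linear system has a unique solution $y=Zq$ for every $q$.

Assume \eqref{F}. Consider the cube of vectors $x$ that vanish at the sources and satisfy $\|x\|_\infty\le\vref-v_{\min}$. Send $x$ to $Zq$, where $q_k=p_k/(\vref-x_k)$. This map is continuous, and by \eqref{eq:Z} and \eqref{F},
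\[
\|Zq\|_\infty\le R_\Sigma p_\Sigma/v_{\min}\le\vref-v_{\min}.
\]
It therefore has a fixed point $x$, and $v_k^*=\vref-x_k$ is a feasible solution of \eqref{eq:flow}.

If $y$ is the difference of two feasible solutions, then \eqref{eq:Z} gives $\|y\|_\infty\le(R_\Sigma p_\Sigma/v_{\min}^2)\|y\|_\infty$. By \eqref{F}, the factor is less than one when $v_{\min}>\vref/2$, so in that case $y=0$.

\subsection{Asymptotic Stability of the Equilibrium}

Assume \eqref{C} and \eqref{S}, and take any feasible equilibrium. Then $g_k\le p_k/v_{\min}^2$, so \eqref{eq:cap} holds. Suppose that some eigenvalue has $\sigma\ge0$, and let $\kappa$ be a source with $r_\kappa=r$. Since $|v_\kappa|^2\le rS$, the bounds \eqref{eq:path} and \eqref{eq:key} give, at every bus $k$,
\begin{align*}
|v_k|&<\sqrt{rS}+\sqrt{(1+\epsilon)R_\Sigma\,(W-S)}\\
&\le\sqrt{\big(r+(1+\epsilon)R_\Sigma\big)W}.
\end{align*}
The second step is the Cauchy--Schwarz inequality. By \eqref{S},
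\[
W\le\frac{p_\Sigma}{v_{\min}^2}\max_k|v_k|^2<W,
\]
a contradiction. This completes the proof of the main result.

\begin{theorem}\label{thm:main}
Consider any admissible network. If \eqref{F} holds, it has a feasible equilibrium, which is unique when $v_{\min}>\vref/2$. If \eqref{C} and \eqref{S} hold, every feasible equilibrium is locally exponentially stable.
\end{theorem}

\section{Worst-Case Networks}\label{sec:worst}

In this section we examine necessity, assuming $v_{\min}>\vref/2$. If \eqref{F} is strict, Theorem~\ref{thm:main} can be applied with a larger $v_{\min}$, which relaxes \eqref{C} and \eqref{S}. We therefore test those two constraints when \eqref{F} is an equality. The sources below have zero capacitance.

\subsection{Two Buses}

Join one source to a load of power $p_\Sigma$ and capacitance $C$ by a line of resistance $R_\Sigma$ and time constant $\tau$. The equilibrium load voltage satisfies
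\[
v^*(\vref-v^*)=p_\Sigma R_\Sigma.
\]
The left side decreases for $v^*\ge v_{\min}$. So there is no feasible equilibrium if \eqref{F} fails, and $v^*=v_{\min}$ is the feasible one if \eqref{F} is an equality.

Put $g=p_\Sigma/(v^*)^2$, $a=gR_\Sigma$, $b=gr$, and $c=C/(g\tau)$. Let $gw$, $v$, and $u$ be the deviations of the line current, load voltage, and integrator state. The linearized equations are
\begin{gather*}
a\tau\dot w=u-v-(a+b)w,\\
c\tau\dot v=w+v,\qquad \tau\dot u=\epsilon(bw-u).
\end{gather*}
In the variable $z=s\tau$, their characteristic polynomial is proportional to
\begin{equation}\label{eq:chi}
\chi(z)=z+\epsilon+(cz-1)\big[a(z+1)(z+\epsilon)+bz\big].
\end{equation}
A real cubic $\sum_n\chi_nz^n$ with roots $z_1,z_2,z_3$ satisfies
\[
\Delta:=\chi_1\chi_2-\chi_0\chi_3=-\chi_3^2(z_1+z_2)(z_1+z_3)(z_2+z_3).
\]
This is nonnegative if no root has positive real part, so $\Delta<0$ implies instability. At $c=1$,
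\begin{gather*}
\chi(z)=az^3+(a\epsilon+b)z^2+(1-a-b)z+(1-a)\epsilon,\\
\Delta=b\,\big[1-b-(1+\epsilon)a\big].
\end{gather*}
When $v^*=v_{\min}$, this is negative exactly when \eqref{S} fails. It then remains negative for $c$ slightly above $1$, where \eqref{C} holds.

\subsection{Three Buses}

Let \eqref{F} be an equality, and consider a load with $p\le p_\Sigma$ and $0<C<\tau p/v_{\min}^2$. Place it at bus~2 of the chain source--1--2. Give bus~1 power $p_\Sigma-p$ and capacitance $K$. Give the two lines resistances $R_\Sigma-\delta$ and $\delta$, in that order, and time constant $\tau$.

By Theorem~\ref{thm:main} there is a unique feasible equilibrium, and it does not depend on $K$. We have $v_{\min}\le v_2^*\le v_1^*$, so the first line carries a current of at least $p_\Sigma/v_1^*$. Hence
\[
v_1^*(\vref-v_1^*)\ge(1-\delta/R_\Sigma)\,v_{\min}(\vref-v_{\min}).
\]
It follows that $v_1^*$ and $v_2^*$ tend to $v_{\min}$ as $\delta\to0$. Fix $\delta$ so small that $C<\tau g_2$.

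As $K\to\infty$, the row of the Jacobian belonging to $v_1$ tends to zero. The spectrum of the limit includes that of the $2\times2$ block belonging to the second line and bus~2. This block has trace $g_2/C-1/\tau>0$. The equilibrium is therefore unstable for large $K$, and for large $K$ bus~1 also satisfies \eqref{C}. Together, the two constructions prove the following.

\begin{theorem}\label{thm:sharp}
Let $v_{\min}>\vref/2$. If \eqref{F} fails, some admissible network has no feasible equilibrium. If \eqref{F} is an equality, then:
\begin{enumerate}
\item if \eqref{S} fails, some admissible network satisfies \eqref{C} and has an unstable feasible equilibrium;
\item any load with $C_kv_{\min}^2/\tau<p_k\le p_\Sigma$ belongs to an admissible network whose other load satisfies \eqref{C} and whose feasible equilibrium is unstable.
\end{enumerate}
In both cases the network has no other feasible equilibrium.
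\end{theorem}

\section{The Original Constraints}\label{sec:example}

\subsection{A Counterexample}

Take the two-bus network with the values in Table~\ref{tab}. The bounds in \eqref{F}, \eqref{S0}, and \eqref{C} are $429$, $507$, and $456.3$~W, so the $400$~W load satisfies all three strictly. The equilibria have load voltages $40$~V and $10$~V, and only the first is feasible. There $a=1/4$, $b=1/2$, $c=6/5$, and $\epsilon=2$, so
\[
20\chi(z)=6z^3+25z^2+7z+30.
\]
Since $7\cdot25<30\cdot6$, this equilibrium is unstable.

\begin{table}[h]
\caption{Counterexample Parameters}\label{tab}
\centering
\begin{tabular}{c|l|c}
\textbf{Parameter}&\textbf{Description}&\textbf{Value}\\ \hline
$\vref$&Nominal voltage&$50$ V\\
$v_{\min}$&Minimum voltage&$39$ V\\
$R_\Sigma$&Line resistance&$1\ \Omega$\\
$\tau$&Line time constant&$100\ \mu$s\\
$r$&Droop resistance&$2\ \Omega$\\
$p_\Sigma$&Load power&$400$ W\\
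$C$&Load capacitance&$30\ \mu$F\\
$C_u$&Integrator parameter&$25\ \mu$F
\end{tabular}
\end{table}

The gap in \cite{belk} is its Eq.\ (18), $C_u\dot u=\partial_u\mathcal P$. For each source, the potential $\mathcal P$ contains the term $\frac{\tau}{2}C_k\dot v_k^2$, where $\dot v_k$ depends on $u_k$ through \eqref{eq:source}. This term vanishes as $C_k\to0$, but its derivative with respect to $u_k$ is $\tau\dot v_k/r_k$, which does not. In circuit terms, \eqref{eq:d} places an inductance $C_ur_k^2$ in parallel with $r_k$, and \eqref{C} makes no allowance for it.

\subsection{Slow Integrators}

Suppose that \eqref{F}, \eqref{S0}, and \eqref{C} hold. If \eqref{S0} is strict, then \eqref{S} is equivalent to
\begin{equation}\label{eq:Cu}
C_u\ge\frac{\tau R_\Sigma}{r\,(v_{\min}^2/p_\Sigma-R_\Sigma-r)}.
\end{equation}
If \eqref{F} is strict, a small increase of $v_{\min}$ preserves \eqref{F} and \eqref{C} and makes \eqref{S0} strict. If both are equalities, then $\vref-v_{\min}=v_{\min}R_\Sigma/(R_\Sigma+r)<v_{\min}$ and \eqref{S} fails for every $C_u$, so Theorem~\ref{thm:sharp} applies. We have shown:

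\begin{corollary}\label{cor}
Assume \eqref{F} and \eqref{S0}. If at least one is strict, then for all $C_u$ above a threshold independent of the network, every admissible network satisfying \eqref{C} has a feasible, locally exponentially stable equilibrium. If both are equalities, this conclusion fails for every $C_u$.
\end{corollary}

The correction is small for slow control. With the line time constant of about $55\ \mu$s used in \cite{belk}, an integrator time constant of $55$~ms gives $\epsilon\approx10^{-3}$.

\section{Conclusions and Path Forward}

For the model \eqref{eq:model}, constraints \eqref{F}, \eqref{S}, and \eqref{C} guarantee a feasible and locally exponentially stable equilibrium in every admissible network. The reason is brief. The load capacitors force any nondecaying mode to have low frequency, and at low frequency the lines and droop resistances dissipate more than the loads can supply. The same calculation gives the factor $1+\epsilon$ missing from \cite{belk}.

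Some questions remain open:
\begin{itemize}
\item How far can \eqref{S} be relaxed if every load capacitor exceeds the bound \eqref{C} by a fixed factor?
\item What region of attraction can be guaranteed with integral control, in the spirit of \cite{transient}?
\item Does a similar power balance bound the gains of the coordinated power-sharing controller proposed in \cite{belk}?
\end{itemize}

\begin{thebibliography}{9}
\bibitem{belk} J. A. Belk, W. Inam, D. J. Perreault, and K. Turitsyn, ``Stability and control of ad hoc dc microgrids,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp. 3271--3278, 2016. Equation numbers refer to arXiv:1603.05289.
\bibitem{inam} W. Inam, J. A. Belk, K. Turitsyn, and D. J. Perreault, ``Stability, control, and power flow in ad hoc dc microgrids,'' in \emph{Proc. IEEE COMPEL}, pp. 1--8, 2016.
\bibitem{bolognani} S. Bolognani and S. Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' \emph{IEEE Trans. Power Systems}, vol. 31, no. 1, 2016.
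\bibitem{transient} K. Cavanagh, J. A. Belk, and K. Turitsyn, ``Transient stability guarantees for ad hoc dc microgrids,'' \emph{IEEE Control Systems Letters}, 2018. arXiv:1707.01525.
\bibitem{generic} K. Cavanagh, P. Vorobev, and K. Turitsyn, ``Stability of DC networks with generic load models,'' arXiv:1803.01918, 2018.
\bibitem{chevalier} S. Chevalier, F. M. Ibanez, K. Cavanagh, K. Turitsyn, L. Daniel, and P. Vorobev, ``Network topology invariant stability certificates for DC microgrids with arbitrary load dynamics,'' arXiv:2011.06707, 2020.
\bibitem{tellegen} B. D. H. Tellegen, ``A general network theorem, with applications,'' \emph{Philips Research Reports}, vol. 7, pp. 259--269, 1952.
\bibitem{desoer} C. A. Desoer and E. S. Kuh, \emph{Basic Circuit Theory}. McGraw-Hill, 1969.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., ch. 4. Prentice Hall, 2002.
\end{thebibliography}

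\end{document}
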